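# POLYNOMIAL LAWS OF MOTION WITH TESTABLE BUT NON-ARITHMETICAL PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Imagine a physicist whose entire theory is a finite system of ordinary differential equations, with polynomial right-hand sides and rational coefficients. She says nothing about initial conditions. She claims only that the equations will go on holding forever. This claim can have empirical content, because a solution may run off to infinity in finite time, and her theory excludes every state from which that happens. If the equation is $dx/dt=x^3$, for instance, she predicts that $x$ will always be found to be 0.

One might expect the predictions of such a theory to be computable. The equations are deterministic, they contain no uncomputable constants, and each solution can be computed from its initial state.

Kelly and Schulte (1995) determined how hard the predictions of a hypothesis can be to derive, given that a computer can test it. Their main result (Theorem 5.1, extended in their Theorem 9.1) is a table of optimal bounds. Its most striking entry concerns a hypothesis that predicts every observation, can be computably refuted with certainty, and yet makes predictions that are not arithmetically definable. That example is built from the truth definition for arithmetic. Kelly and Schulte asked how widespread the phenomenon is and whether it occurs in hypotheses of scientific interest, remarking that work on computability in physics had not reached the required complexity.

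Since their bounds cannot be lowered, we strengthen the theorem by showing that the bounds are attained by theories of the physicist's very restricted form. We prove that the hyperarithmetical hypotheses are exactly those that can be presented by a polynomial system with one surviving solution, up to a shift of time, for each data stream. One fixed dimension and one fixed degree suffice. In particular, *there is a polynomial system in which every orbit but one blows up in finite future time, and whose one remaining sequence of readings is computably refutable with certainty but not arithmetical*. If solutions must exist throughout the past as well as the future, the system may be taken to be quadratic, or to be the Lorentz force law in a space of sufficiently high dimension.

Several earlier results come close. Polynomial systems can simulate Turing machines (Graça, Campagnolo and Buescu 2008), and both blow-up from a given state (Graça, Buescu and Campagnolo 2008) and stability (Korda 2026; Shevchenko et al. 2026) are undecidable for them. These problems are arithmetical. Rettinger et al. (2009) showed that the states that escape blow-up form a $G_\delta$ set, and that this is sharp for locally Lipschitz fields. Analytic completeness of global existence is known for fields that are merely continuous (Andretta and Marcone 2001), and transfinite computation for fields that are discontinuous (Bournez 1999; Bournez and Gozzi 2024).

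Closest is the theorem of Bournez and Pouly (2020) that a single polynomial system approximates any continuous function, given suitable real initial data. There the complexity is supplied by whoever chooses the initial data, and the equations themselves exclude no sequence of readings. Our task is to make the equations select the entire initial state.

## 2. HYPOTHESES, PREDICTION AND TESTABILITY

We adopt the framework of Kelly and Schulte. Let $\omega$ be the set of natural numbers, and let $O\subseteq\omega$ be a recursive set of possible observations. A ***data stream*** is an element $\varepsilon$ of $O^\omega$, and a ***hypothesis*** is a set $\mathscr H$ of data streams. It is ***empirically complete*** if it has exactly one member. For a finite data sequence $\mathbf e$, put

$$\mathrm{PRED}_{\mathscr H}(\mathbf e,n,o)\iff\text{every }\varepsilon\in\mathscr H\text{ extending }\mathbf e\text{ has }\varepsilon_n=o.$$

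$\mathscr H$ is ***computably refutable with certainty*** if some program, reading the data one item at a time, halts with a rejection on precisely the streams outside $\mathscr H$. This is equivalent to $\mathscr H\in\Pi^0_1$. The other five standards of testability correspond to arithmetical classes in the same way (Kelly and Schulte 1995, Proposition 6.2), as shown in Table 1 below. ***Hyperarithmetical*** means $\Delta^1_1$. All classes are lightface.

## 3. LAWS AND THE HYPOTHESES THEY PRESENT

A ***law*** is a system $dx/dt=F(x)$ on $\mathbb R^d$, where $d\ge2$ and the components of $F$ are polynomials with rational coefficients. Solutions are always taken on their maximal intervals. A solution ***lasts*** if its interval is unbounded above. Otherwise its norm tends to infinity in finite time, and it ***blows up***. A solution is ***eternal*** if its interval is $\mathbb R$.

The coordinate $x_1$ is the ***clock*** and $x_2$ is the ***pointer***. The scientist reads the pointer when the clock shows $1,2,3,\ldots$. Call a solution ***readable*** if it is eternal, $x_1(t)=t$ for all $t$, and for each $n\in\omega$ there is an $\varepsilon_n\in\omega$ with

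$$|x_2(n+1)-\varepsilon_n|<1/4.$$

The stream $\varepsilon$ is its ***record***. Reading the record thus calls for only a fixed, finite precision. Now define:

> $F$ ***presents*** $\mathscr H$ $\iff$ every lasting solution of $F$ is a time shift of a readable solution, and $\mathscr H$ is the set of records of readable solutions.
>
> $F$ ***presents*** $\mathscr H$ ***exactly*** $\iff$ $F$ presents $\mathscr H$, and distinct readable solutions have distinct records.

The first condition ranges over every initial state in $\mathbb R^d$. No state is set aside by an initial condition, a boundary condition or a constraint.

## 4. DERIVABILITY GIVEN TESTABILITY FOR LAWS

THEOREM 4.1. Let $\mathscr H\subseteq\omega^\omega$.

(a) Some law presents $\mathscr H$ if and only if $\mathscr H\in\Sigma^1_1$.

(b) Some law presents $\mathscr H$ exactly if and only if $\mathscr H\in\Delta^1_1$.

There are constants $d_0$ and $k_0$, independent of $\mathscr H$, such that in both cases the law may be chosen with dimension $d_0$ and degree at most $k_0$.

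Table 1 lists the upper bounds on $\mathrm{PRED}_{\mathscr H}$ proved by Kelly and Schulte. A dash marks a case that cannot arise when $|O|>1$.

| $\mathscr H$ is computably | Complete, $O$ finite | Complete, $O$ infinite | General, $O$ finite | General, $O$ infinite |
|---|---|---|---|---|
| decidable with certainty ($\Delta^0_1$) | – | – | $\Delta^0_1$ | $\Pi^0_1$ |
| verifiable with certainty ($\Sigma^0_1$) | – | – | $\Pi^0_1$ | $\Pi^0_1$ |
| refutable with certainty ($\Pi^0_1$) | $\Delta^0_1$ | $\Delta^1_1$ | $\Sigma^0_1$ | $\Pi^1_1$ |
| decidable in the limit ($\Delta^0_2$) | $\Delta^0_1$ | $\Delta^1_1$ | $\Pi^0_2$ | $\Pi^1_1$ |
| verifiable in the limit ($\Sigma^0_2$) | $\Delta^0_1$ | $\Delta^1_1$ | $\Pi^0_2$ | $\Pi^1_1$ |
| refutable in the limit ($\Pi^0_2$) | $\Delta^1_1$ | $\Delta^1_1$ | $\Pi^1_1$ | $\Pi^1_1$ |

*Table 1.*

COROLLARY 4.2. Every bound in Table 1 remains optimal for hypotheses presented exactly by laws of dimension $d_0$ and degree at most $k_0$.

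That is, for each $\Sigma$ or $\Pi$ entry there is such a hypothesis, of the kind specified, whose prediction set is complete in that class. For each $\Delta^1_1$ entry there is one whose prediction set is not arithmetical.

A law that presents an empirically complete hypothesis exactly has just one lasting solution, up to a shift of time. We can say precisely what such laws predict.

COROLLARY 4.3.

(a) Some law presents $\{\varepsilon\}$ exactly if and only if $\varepsilon$ is hyperarithmetical.

(b) For every hyperarithmetical $S\subseteq\omega$, some law exactly presents an empirically complete $\mathscr H\subseteq\omega^\omega$ such that $\mathscr H$ is computably refutable with certainty and $S\le_T\mathrm{PRED}_{\mathscr H}$.

Taking $S$ to be arithmetical truth gives the example announced in the introduction. The construction also shows how hard it is to tell whether the physicist's theory is consistent.

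COROLLARY 4.4. The set of laws of dimension $d_0$ and degree at most $k_0$ that have a lasting solution is $\Sigma^1_1$-complete.

## 5. TREES, POLYNOMIALS AND FLOWS

We use three standard results. Let $T_0,T_1,\ldots$ be the usual uniformly recursive list of trees of finite sequences of natural numbers, whose sets of infinite paths $[T_e]$ are all the $\Pi^0_1$ subsets of $\omega^\omega$. Write $|\sigma|$ for the length of $\sigma$, and $\beta{\restriction}m$ for the first $m$ entries of $\beta$. Let $(n)_0$ be the first coordinate of the pair coded by $n$, and let $(\beta)_0$ be the stream whose $n$th entry is $(\beta_n)_0$.

PROPOSITION 5.1 (Rogers 1987, Chapter 16; Moschovakis 2009, Sections 4A and 4D).

(a) If $\mathscr H\in\Sigma^1_1$, then $\mathscr H=\{(\beta)_0:\beta\in[T_e]\}$ for some $e$. If $\mathscr H\in\Delta^1_1$, then $e$ can be chosen so that $\beta\mapsto(\beta)_0$ is one-one on $[T_e]$.

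(b) The projection to $\omega^\omega$ of an arithmetical subset of $\mathbb R^d\times\omega^\omega$ is $\Sigma^1_1$. It is $\Delta^1_1$ if the projection is one-one on that subset.

(c) $\{e:[T_e]\ne\emptyset\}$ is $\Sigma^1_1$-complete. ■

PROPOSITION 5.2 (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich 1993). Every recursively enumerable subset of $\mathbb Z^n$ is a projection of the set of integer zeros of a polynomial with integer coefficients. ■

PROPOSITION 5.3 (Graça, Zhong and Buescu 2009; Rettinger et al. 2009). Uniformly in the law, the set of pairs $(\xi,t)$ such that the solution with $x(0)=\xi$ exists at time $t$ is effectively open, and $x(t)$ is a computable function of $(\xi,t)$ on that set. ■

## 6. PROOF OF THEOREM 4.1

We first prove the upper bounds. We then fix a tree $T=T_e$, code its paths by real numbers, and build an initial value problem whose solution lasts just when its parameter codes a path. Finally we remove the initial condition. Every step is effective in $e$.

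### 6.A. *Upper Bounds*

LEMMA 6.A.1. A hypothesis presented by a law is $\Sigma^1_1$, and one presented exactly is $\Delta^1_1$.

*Proof.* Suppose $F$ presents $\mathscr H$. Let $R(\xi,\varepsilon)$ say that $\xi_1=0$ and that, for every $n$, the solution with $x(0)=\xi$ exists at time $n+1$ and satisfies $|x_2(n+1)-\varepsilon_n|<1/2$. By Proposition 5.3, $R$ is $\Pi^0_2$.

If $R(\xi,\varepsilon)$ holds, the solution lasts, so it is a shift of a readable one. The shift is zero because $\xi_1=0$. Thus $R(\xi,\varepsilon)$ holds just when $\xi$ is the state at time 0 of a readable solution with record $\varepsilon$. Apply Proposition 5.1(b). ■

### 6.B. *Coding Paths by Real Numbers*

Assign integers to finite sequences by

$$u_\emptyset=0,\qquad v_\emptyset=1,\qquad u_{\sigma*j}=2^{j+5}u_\sigma+4,\qquad v_{\sigma*j}=2^{j+5}v_\sigma,$$

and put

$$I_\sigma=\{a:|v_\sigma a-u_\sigma|\le1/4\},\qquad J_\sigma=\{a:|v_\sigma a-u_\sigma|<1\}.$$

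LEMMA 6.B.1. These intervals code infinite sequences by reals in $[-1/4,1/4]$.

That is, for each $\beta\in\omega^\omega$ the set $\bigcap_m I_{\beta\restriction m}$ has a single element $a_\beta$, and:

(1) $J_\sigma$ and $J_{\sigma'}$ are disjoint unless one sequence extends the other;

(2) if for each $m\ge1$ there is a $\sigma\in T$ of length $m$ with $a\in J_\sigma$, then $a=a_\beta$ for some $\beta\in[T]$.

*Proof.* We have $a\in J_{\sigma*j}$ just when $v_\sigma a-u_\sigma$ lies in $(3\cdot2^{-j-5},\,5\cdot2^{-j-5})$. As $j$ varies, these intervals are pairwise disjoint and lie in $(0,1/4)$. So the $J_{\sigma*j}$ are disjoint subsets of $I_\sigma\subseteq J_\sigma$, which gives (1). The $I_{\beta\restriction m}$ are nested compact intervals whose lengths tend to 0, so $a_\beta$ exists and is unique. In (2), the given nodes form a path $\beta$ by (1), and $a\in J_{\beta\restriction(m+1)}\subseteq I_{\beta\restriction m}$ for all $m$. ■

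Give each sequence $\sigma$ of length $m\ge1$ the label $\lambda(\sigma)=(\sigma_{\lfloor\sqrt m\rfloor-1})_0$, and put $\lambda(\emptyset)=0$. Then

$$\lambda(\beta{\restriction}(n+1)^2)=(\beta_n)_0.\tag{1}$$

By Proposition 5.2 there is a single integer polynomial $D(e,z_1,\ldots,z_\ell)$ with the following property. For integers $z_1,\ldots,z_4$, the equation $D=0$ is solvable in integers $z_5,\ldots,z_\ell$ if and only if

$$(z_1,z_2,z_3,z_4)=(|\sigma|,\lambda(\sigma),u_\sigma,v_\sigma)\quad\text{for some }\sigma\in T_e.$$

The next lemma turns $D$ into a test on real arguments, using a device of Richardson (1968).

LEMMA 6.B.2. There is an elementary function that is small only near codes of nodes of $T$ that fit $a$ and have length close to $\tau$.

That is, there is a function $Q(z,a,\tau)$ on $\mathbb R^\ell\times\mathbb R^2$, given by a rational polynomial in $z,a,\tau$ and the $\cos2\pi z_i$, such that:

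(1) if $Q(z,a,\tau)<1$, then some $\sigma\in T$ satisfies $a\in J_\sigma$, $\big|\tau-|\sigma|\big|<3/5$ and $|z_2-\lambda(\sigma)|<1/20$;

(2) if $\sigma\in T$, $a\in I_\sigma$ and $\big|\tau-|\sigma|\big|\le1/2$, then $Q(z,a,\tau)<0$ for some $z$.

*Proof.* Put

$$\Phi(z,a,\tau)=100\left[D(e,z)^2+(z_4a-z_3)^2+(\tau-z_1)^2-\tfrac13\right].$$

Write $\Phi(z+h,a,\tau)-\Phi(z,a,\tau)=\sum_ih_iG_i(z,h,a,\tau)$ with polynomials $G_i$. Let $K_0$ be the sum of the absolute values of the coefficients of $\sum_iG_i^2$, and put

$$K=K_0(1+|z|^2+a^2+\tau^2)^{\deg\Phi}.$$

If all $|h_i|\le1$, then $\sum_iG_i^2\le K$, so

$$|\Phi(z+h,a,\tau)-\Phi(z,a,\tau)|\le|h|\sqrt K\le1+K|h|^2.$$

Define

$$Q=\Phi+(K+2000)\sum_{i=1}^\ell(1-\cos2\pi z_i).$$

(1) Let $\hat z=z+h$ be an integer point nearest to $z$. Since $|h_i|\le1/2$, we have $1-\cos2\pi z_i\ge8h_i^2$. Hence $Q<1$ implies

$$\Phi(\hat z,a,\tau)+16000|h|^2<2.$$

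As $\Phi\ge-100/3$, it follows that $|h|<1/20$. It also follows that the three squares in $\Phi(\hat z,a,\tau)$ sum to less than $1/3+1/50<9/25$. So the integer $D(e,\hat z)$ is 0, and the node that $\hat z$ codes is as required.

(2) At an integer zero of $D$ coding $\sigma$, we have $Q=\Phi\le100(\frac1{16}+\frac14-\frac13)<0$. ■

### 6.C. *A Search That Blows Up When It Fails*

For $r\ge0$ and $1\le i\le\ell$, let

$$z_i(r)=\frac{(1+r)\sin(r^i)}{1+(1+r)(1+\cos(r^i))}.$$

Then $z(0)=0$ and $|z_i(r)|\le1+r$.

LEMMA 6.C.1. This curve spends an infinite amount of time in every region.

That is, for each nonempty open $U\subseteq\mathbb R^\ell$, the set $\{r:z(r)\in U\}$ has infinite measure.

*Proof.* Choose a closed box $\Theta\subset(-\pi,\pi)^\ell$, with nonempty interior, that is carried into $U$ by $\vartheta\mapsto(\tan(\vartheta_i/2))_i$. As $r\to\infty$,

$$\frac{\sin\vartheta_i}{1+\cos\vartheta_i+(1+r)^{-1}}\longrightarrow\tan(\vartheta_i/2)$$

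uniformly on $\Theta$. So $z(r)\in U$ whenever $r$ is large and $(r,r^2,\ldots,r^\ell)\in\Theta$ modulo $2\pi$. Such $r$ have positive density by Weyl's equidistribution criterion (Kuipers and Niederreiter 1974), because $R^{-1}\int_0^R\exp(\mathrm i\psi(r))\,dr\to0$ for every nonconstant real polynomial $\psi$. ■

Let $B=10^7$, and consider the following system with parameter $a$:

$$\frac{dr}{d\tau}=\exp\big(B\,r\,Q(z(r),a,\tau)\big),\qquad\frac{dp}{d\tau}=2000\,(z_2(r)-p)^3,\qquad r(0)=p(0)=0.\tag{2}$$

The first equation moves along the curve very quickly, except when the curve is near the code of a suitable node. The second draws $p$ toward that node's label.[1]

LEMMA 6.C.2. The search lasts just when $a$ codes a path, and it then displays the labels along that path.

That is, the solution of (2) exists on $[0,\infty)$ if and only if $a=a_\beta$ for some $\beta\in[T]$. In that case $|p(m)-\lambda(\beta{\restriction}m)|<1/4$ for every integer $m\ge1$.

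*Proof.* The function $r$ is increasing. Also $|p|\le1+r$, since $|z_2|\le1+r$ and $p$ always moves toward $z_2$. Hence $|p'|\le16000(1+r)^3$, and the solution can end at a finite time only if $r\to\infty$.

Let $N$ be the set of times $\tau\ge0$ at which $Q\ge1$. There $d\tau/dr\le\exp(-Br)$, so

$$\int_N(1+r)^3\,d\tau\le\int_0^\infty(1+r)^3\exp(-Br)\,dr\le\frac1{B-3}.$$

Consequently

$$\operatorname{meas}(N)<\frac1{100},\qquad\int_N|p'|\,d\tau<\frac1{100}.\tag{3}$$

For $m\ge1$ let $W_m=[m-2/5,m]$. If $\tau\in W_m\setminus N$, the node supplied by Lemma 6.B.2(1) must have length $m$.

($\Rightarrow$) Suppose the solution exists on $[0,\infty)$. By (3), every $W_m$ contains a time outside $N$. So Lemma 6.B.1(2) applies.

($\Leftarrow$) Suppose $a=a_\beta$ with $\beta\in[T]$, and suppose the solution ends at $\tau^*<\infty$. Choose $m\in\omega$ with $|\tau^*-m|\le1/2$, and apply Lemma 6.B.2(2) to $\beta{\restriction}m$. By continuity there are a nonempty open $U$ and a time $\tau_1\in(0,\tau^*)$ such that $Q(z,a,\tau)<0$ for $z\in U$ and $\tau_1<\tau<\tau^*$. Now $r\to\infty$, and $d\tau/dr\ge1$ at every $r>r(\tau_1)$ with $z(r)\in U$. Lemma 6.C.1 gives $\tau^*=\infty$, a contradiction.

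It remains to estimate $p(m)$ when $a=a_\beta$. Put $j=\lambda(\beta{\restriction}m)$ and $g=|p-j|$. On $W_m\setminus N$ the node supplied by Lemma 6.B.2(1) is $\beta{\restriction}m$, by Lemma 6.B.1(1), so $|z_2-j|<1/20$. Thus, at times in $W_m\setminus N$ with $g>1/10$,

$$g'\le-2000(g-1/20)^3\le-250g^3.$$

Suppose $g>1/10$ throughout $W_m$. Then $(g^{-2})'\ge500$ off $N$, and $(g^{-2})'\ge-2000|p'|$ on $N$. By (3),

$$g(m)^{-2}\ge500\left(\tfrac25-\tfrac1{100}\right)-20=175,$$

contradicting $g(m)>1/10$. So there is a last time in $W_m$ at which $g\le1/10$. After it, $g$ can increase only on $N$. By (3) again, $g(m)\le1/10+1/100<1/4$. ■

System (2) involves transcendental functions and the constant $2\pi$. We remove the functions by the familiar method of treating them as new variables. We make the constant a parameter, and arrange that every wrong value causes blow-up.

LEMMA 6.C.3. The search can be written as a polynomial initial value problem with rational data.

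That is, there are a rational polynomial map $f(y,a,\kappa)$ and a point $y^0\in\mathbb Q^{5\ell+9}$ such that the solution $Y$ of

$$dy/d\tau=f(y,a,\kappa),\qquad y(0)=y^0$$

exists on $[0,\infty)$ if and only if $\kappa=2\pi$ and $a=a_\beta$ for some $\beta\in[T]$. In that case $Y_1$ is the function $p$ of (2), and $Y_2(\tau)=\cos2\pi\tau$.

*Proof.* Replace $2\pi$ by $\kappa$ in $Q$, and let $r,p$ solve the resulting system (2). Let $Y$ list the nine functions

$$p,\quad\cos\kappa\tau,\quad\sin\kappa\tau,\quad\tau,\quad r,\quad\exp(BrQ),\quad\arctan\tau,\quad\frac1{1+\tau^2},\quad\frac1{25-\tau^2(\kappa-4\arctan\tau)^2},$$

followed, for each $i\le\ell$, by

$$\cos(r^i),\quad\sin(r^i),\quad\frac1{1+(1+r)(1+\cos(r^i))},\quad\cos\kappa z_i(r),\quad\sin\kappa z_i(r).$$

Their values at $\tau=0$ are rational and independent of $a$ and $\kappa$.

Call an expression *polynomial* if it is a rational polynomial in $a$, $\kappa$ and the listed functions. Then $z_i$, $Q$, $r'$ and $p'$ are polynomial. By the chain rule so are, in turn, the derivatives of the first three functions in the second list, of $z_i$, of $\cos\kappa z_i$ and $\sin\kappa z_i$, of $Q$, and of $\exp(BrQ)$. The remaining derivatives are plainly polynomial. This defines $f$.

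The listed functions cease to exist at a finite positive time only if $r$ or the ninth function becomes unbounded. So they give the whole forward solution of the polynomial system.

If $\kappa\ne2\pi$, then $\tau(\kappa-4\arctan\tau)$ is unbounded. The ninth denominator then has a positive zero, and $Y$ does not last. If $\kappa=2\pi$, then for $\tau>0$,

$$0<\tau(\kappa-4\arctan\tau)=4\tau\arctan(1/\tau)\le4.$$

The denominator is then at least 9, and Lemma 6.C.2 applies. ■

### 6.D. *Removing the Initial Condition*

So far we have said nothing about solutions that do not start at $y^0$. Such a solution might, for example, begin in the middle of the search with its early stages skipped. To exclude these, we run the search forward and then exactly backward, again and again, going further each time. Each return to the beginning is an opportunity to check the initial condition with greater accuracy.

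Take variables $s,y,a,\kappa,\nu,c,b,\rho$, in that order, so that $s$ is the clock and $y_1$ is the pointer. Put

$$\theta=\tfrac12s^2(1+c),$$

and consider the system

$$\begin{gathered}s'=1,\qquad a'=\kappa'=\nu'=0,\qquad c'=-2\kappa sb,\qquad b'=2\kappa sc,\\ y'=\big(s(1+c)-\kappa s^3b\big)\,f(y,a,\kappa).\end{gathered}\tag{4}$$

The last equation says that $y'=\theta'f(y,a,\kappa)$. As $c$ oscillates between $-1$ and $1$, the search time $\theta$ sweeps between $0$ and $s^2$.

Choose an integer $L\ge4$ such that $|f|\le L$ whenever $|y-y^0|\le1$, $|a|\le1$ and $|\kappa|\le7$. Put $\Lambda=L(1+s^2)^2$ and

$$\begin{aligned}P_1&=1+\big(\Lambda(1+c)-1\big)\,s^2\,|y-y^0|^2,\\P_2&=1+\big(\Lambda(1-c)-1\big)\,s^2\,(y_2-c)^2.\end{aligned}$$

The first polynomial will check the initial condition, and the second the phase of the oscillator $(c,b)$. Let $P=P_1P_2$, and let $P'$ be its derivative along (4), which is again a polynomial. Let $G$ be the vector field consisting of (4) together with

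$$\rho'=-\rho^2P'.$$

Finally, put

$$C=(c^2+b^2-1)^2+(\kappa\nu-1)^2+(1+P^2)^2(\rho P-1)^2,$$

and define the law

$$F_e=\big(1+(1+s^2)C\big)\,G.$$

LEMMA 6.D.1. Each path of $T$ yields a readable solution.

That is, for $\beta\in[T]$, let $Y$ be the solution of Lemma 6.C.3 with $a=a_\beta$ and $\kappa=2\pi$. Then

$$\begin{gathered}s=t,\qquad a=a_\beta,\qquad\kappa=2\pi,\qquad\nu=1/(2\pi),\\c=\cos2\pi t^2,\qquad b=\sin2\pi t^2,\qquad y=Y(\theta),\qquad\rho=1/P\end{gathered}$$

defines a readable solution $x^\beta$ of $F_e$, with record $(\beta)_0$.

*Proof.* Since $\theta\ge0$, the functions other than $\rho$ are defined for all real $t$, and they solve (4). We show that $P_1$ and $P_2$ are always positive. By the choice of $L$, we have $|Y(\tau)-y^0|\le L\tau$ for $0\le\tau\le1/L$.

If $\Lambda(1+c)\ge1$, then $P_1\ge1$. Otherwise

$$\theta\le\frac{t^2}{2\Lambda}\le\frac1{2L(1+t^2)}.$$

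Then $|y-y^0|\le1/(1+t^2)$, so $P_1\ge1-t^2/(1+t^2)^2>0$.

If $\Lambda(1-c)\ge1$, then $P_2\ge1$. Otherwise

$$0\le t^2-\theta=\tfrac12t^2(1-c)\le\frac1{2L(1+t^2)}.$$

Since $L\ge4$, we get $|y_2-c|=|\cos2\pi\theta-\cos2\pi t^2|\le1/(1+t^2)$, so again $P_2>0$.

Hence $\rho=1/P$ is defined for all $t$ and solves its equation. Along $x^\beta$ we have $C=0$, so $x^\beta$ solves $F_e$ as well as $G$. At $t=n+1$ we have $c=1$ and $\theta=(n+1)^2$. By Lemma 6.C.2 and (1), the pointer is then within $1/4$ of $(\beta_n)_0$. ■

LEMMA 6.D.2. All other solutions blow up.

That is, every lasting solution of $F_e$ is a time shift of $x^\beta$ for some $\beta\in[T]$.

*Proof.* Consider a solution on $[t_0,\infty)$. We determine its components in four steps.

*Step 1: $C=0$.* Since $ds/dt\ge1$, we may use $s$ as the independent variable. This gives a solution of $G$ on a half-line $[s_0,\infty)$, and

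$$\int_{s_0}^\infty\frac{ds}{1+(1+s^2)C}=\int_{t_0}^\infty dt=\infty.$$

So $C$ has no positive lower bound. Both $c^2+b^2$ and $\kappa\nu$ are constant along $G$, and therefore both equal 1.

By its equation, $\rho$ vanishes either everywhere or nowhere. The first alternative would give $C\ge1$. So $1/\rho=P+\gamma$ for a constant $\gamma$. Since $|P+\gamma|\le(1+P^2)(1+|\gamma|)$,

$$(1+P^2)\,|\rho P-1|=\frac{|\gamma|(1+P^2)}{|P+\gamma|}\ge\frac{|\gamma|}{1+|\gamma|}.$$

Therefore $\gamma=0$. Thus $\rho P=1$ and $C=0$, and after a shift of time $s=t$.

It follows that $\kappa\ne0$ and that, for some constant $\varphi$,

$$c=\cos(\kappa t^2+\varphi),\qquad b=\sin(\kappa t^2+\varphi).$$

So $c$ takes each of the values $-1,0,1$ at arbitrarily late times. Neither $P_1$ nor $P_2$ ever vanishes, and both are at least 1 when $c=0$. Hence both are positive throughout.

*Step 2: $y$ sweeps along a single solution of the search equations.* Choose $t_1$ with $c(t_1)=-1$, so that $\theta(t_1)=0$. Let $Z$ solve $dZ/d\tau=f(Z,a,\kappa)$ with $Z(0)=y(t_1)$, and let $\tau^*\in(0,\infty]$ be the right endpoint of its interval.

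For $t\ge t_1$, as long as $\theta(t)$ has stayed below $\tau^*$, the functions $y(t)$ and $Z(\theta(t))$ solve the same initial value problem, so they agree. If $\theta$ reached $\tau^*$ at a first time $t_2$, then $|y(t)|\to\infty$ as $t\to t_2$. This is impossible, because our solution lasts. So $\theta(t)<\tau^*$ and $y(t)=Z(\theta(t))$ for all $t\ge t_1$. Since $\theta=t^2$ whenever $c=1$, we have $\tau^*=\infty$.

*Step 3: the initial condition is correct.* Whenever $t\ge t_1$ and $c=-1$,

$$0<P_1=1-t^2\,|Z(0)-y^0|^2.$$

There are arbitrarily large such $t$, so $Z(0)=y^0$. Thus $Z$ is the solution $Y$ of Lemma 6.C.3, and it exists on $[0,\infty)$. By that lemma, $\kappa=2\pi$ and $a=a_\beta$ for some $\beta\in[T]$.

*Step 4: the phase is correct.* Whenever $t\ge t_1$ and $c=1$, we have $\theta=t^2$ and $2\pi t^2\equiv-\varphi$ modulo $2\pi$. So $y_2=\cos\varphi$, and

$$0<P_2=1-t^2(\cos\varphi-1)^2.$$

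There are arbitrarily large such $t$, so $\cos\varphi=1$. Our solution therefore agrees with $x^\beta$ for $t\ge t_1$, and by uniqueness it is $x^\beta$. ■

*Proof of Theorem 4.1.* Lemma 6.A.1 gives the necessity of both conditions. For sufficiency, choose $e$ by Proposition 5.1(a). By Lemmas 6.D.1 and 6.D.2, the readable solutions of $F_e$ are just the $x^\beta$, and $F_e$ presents $\mathscr H$. It does so exactly if $\beta\mapsto(\beta)_0$ is one-one on $[T_e]$.

The dimension is $d_0=5\ell+16$. The polynomial $D$ is fixed, and $e$ affects only coefficients in the construction, so the degree is bounded independently of $e$. ■

*Proof of Corollary 4.2.* The hypotheses with which Kelly and Schulte establish optimality (1995, Lemmas 7.C.1–7.C.6, 9.5 and 9.6) are arithmetical subsets of $\omega^\omega$. Theorem 4.1(b) presents each of them exactly. The set of data streams is unchanged, and so are its testability and its predictions. ■

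*Proof of Corollary 4.3.* Part (a) holds because $\{\varepsilon\}\in\Delta^1_1$ if and only if $\varepsilon\in\Delta^1_1$. For (b), apply Proposition 5.1(a) to $\{\chi_S\}$, where $\chi_S$ is the characteristic function of $S$. The resulting tree has a unique path $\beta$, and $(\beta)_0=\chi_S$. So $\mathscr H=\{\beta\}$ is $\Pi^0_1$, and its predictions from the empty data sequence compute $S$. Present $\mathscr H$ by Theorem 4.1(b). ■

*Proof of Corollary 4.4.* The set is $\Sigma^1_1$ by Proposition 5.3. The map $e\mapsto F_e$ is computable, and $F_e$ has a lasting solution just when $[T_e]\ne\emptyset$. Apply Proposition 5.1(c). ■

## 7. AN EXPLANATION

Corollary 4.3 does not conflict with the computability of solutions from their initial states, for it is the surviving initial state that cannot be computed. One might try to locate that state by discarding all the others. But a solution that has grown very large may be about to blow up, or it may be about to turn back. The usual compactness argument shows that a bound on such excursions is all the information that is missing.

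PROPOSITION 7.1. Suppose $F$ presents $\{\varepsilon\}$ exactly, and let $x$ be its readable solution. Then $\varepsilon$ is computable from every $h:\omega\to\omega$ such that $|x(t)|\le h(n)$ whenever $0\le t\le n$.

*Proof.* Consider the compact set of states $\xi$ with $\xi_1=0$ and $|\xi|\le h(0)$. Discard $\xi$ if, for some $n$, its solution has norm greater than $h(n)$ at some time in $[0,n]$. By Proposition 5.3, the discarded set is effectively open relative to $h$. Every state that leads to blow-up is discarded, so only $x(0)$ remains.

To approximate $x(0)$, enumerate discarded balls until finitely many of them, together with one rational ball of the desired radius, cover the compact set. That ball contains $x(0)$. Now integrate the law and round the pointer readings. ■

So when the predictions are not arithmetical, the surviving solution has no arithmetical bound on its growth. This holds even if every pointer reading is 0 or 1.

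## 8. QUADRATIC AND MECHANICAL LAWS

The physicist might claim that her equations have always held, as well as that they always will. Say that $F$ ***weakly presents*** $\mathscr H$ if the definition of Section 3 holds with "eternal" in place of "lasting". Under this reading the law can be given a much more familiar form.

A ***Lorentz law*** is the equation of a particle of unit mass and charge moving in $\mathbb R^n$ under static fields,

$$\ddot q_i=-\partial_iV+\sum_j(\partial_iA_j-\partial_jA_i)\,\dot q_j,$$

where the potentials $V$ and $A$ are rational polynomials. We regard it as a law in the variables $(q,\dot q)$.

THEOREM 8.1. Every $\Delta^1_1$ hypothesis is weakly presented, with one readable solution for each data stream,

(a) by a law of degree at most 2, and

(b) by a Lorentz law with $\deg A\le2$ and $\deg V\le4$.

In both cases the dimension is independent of the hypothesis.

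*Proof.* By Theorem 4.1, it suffices to replace a law $F$, of dimension $d$ and degree at most $k$, by one of the required form whose eternal solutions correspond bijectively to those of $F$, with the same clock and pointer.[2]

(a) Introduce a variable $u_\alpha$ for each monomial $x^\alpha$ with $1\le|\alpha|\le k$, identifying the variables of degree 1 with the $x_i$. The derivative of $x^\alpha$ along $F$ has degree at most $2k-1$. It can therefore be written as a polynomial $R_\alpha$ of degree at most 2 in these monomials.

For each $\alpha$ with $|\alpha|\ge2$, choose a factorization $x^\alpha=x^{\alpha'}x_i$ and add a variable $w_\alpha$. With one more variable $\zeta$, take the system

$$\dot u_\alpha=R_\alpha(u),\qquad\dot w_\alpha=u_\alpha-u_{\alpha'}x_i,\qquad\dot\zeta=\zeta^2+|w|^2.$$

Since $\dot\zeta\ge\zeta^2$, a positive value of $\zeta$ forces blow-up in the future, and a negative value forces it in the past. So an eternal solution has $\zeta\equiv0$, and hence $w\equiv0$. By induction on degree, $u_\alpha=x^\alpha$, and so $\dot x=F(x)$. Conversely, each eternal solution of $F$ gives one of the new system, with $u_\alpha=x^\alpha$, $w=0$ and $\zeta=0$.

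(b) By (a) we may assume that $F$ is quadratic. For $q=(x,w,\zeta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, take the Lagrangian

$$\tfrac12|\dot x-F(x)|^2+w\cdot(\dot x-F(x))+\tfrac12|\dot w|^2+\tfrac12\dot\zeta^2+\tfrac13\zeta^3+\zeta|w|^2.$$

It equals $\frac12|\dot q|^2+A\cdot\dot q-V$, where

$$A=(w-F(x),\,0,\,0),\qquad V=w\cdot F(x)-\tfrac12|F(x)|^2-\tfrac13\zeta^3-\zeta|w|^2.$$

So its Euler–Lagrange equations form a Lorentz law of the required degrees. Writing $\mu=\dot x-F(x)+w$, they are

$$\ddot\zeta=\zeta^2+|w|^2,\qquad\ddot w=\dot x-F(x)+2\zeta w,\qquad\dot\mu=-(\partial F/\partial x)^{\mathsf T}\mu.$$

Suppose that $\zeta$ is not constant on some eternal solution. The inequality $\ddot\zeta\ge\zeta^2$ is unchanged by reversing time, so we may assume that $\dot\zeta>0$ at some moment. By convexity $\dot\zeta$ stays positive and $\zeta\to\infty$. Also $\frac12\dot\zeta^2-\frac13\zeta^3$ is nondecreasing from that moment on. So eventually $\dot\zeta\ge\frac12\zeta^{3/2}$, and $\zeta$ blows up, a contradiction.

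Thus $\zeta$ is constant. The first equation gives $\zeta=0$ and $w=0$, and the second gives $\dot x=F(x)$. Conversely, any eternal solution of $F$, with $w=0$ and $\zeta=0$, has $\mu=0$ and satisfies all three equations. ■

Hence Corollaries 4.2 and 4.3(b) have counterparts for weak presentation by quadratic laws and by Lorentz laws, in larger fixed dimensions. In particular, there are polynomial fields in which a charged particle has just one eternal motion, up to a shift of time, and the record of that motion is computably refutable with certainty but not arithmetical. The degree in (a) cannot be lowered, because every solution of a law of degree at most 1 is eternal.

## 9. CONCLUSION

The gap that Kelly and Schulte found between testing a theory and deriving its predictions does not depend on stating the theory in the language of logic. Every hypothesis covered by their table is the observable content of a polynomial law of motion of fixed dimension and degree, with no initial conditions and no redundant solutions. The mere demand that such a law continue to hold can fix its entire state, and the data streams that can be fixed in this way are exactly the hyperarithmetical ones.

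This answers their question about scientific hypotheses as far as mathematical form is concerned. Our coefficients are nevertheless designed for the purpose, and we have not shown that any law actually proposed in physics behaves in this way. We leave open the least possible dimension, and whether quadratic laws or Lorentz laws suffice when only future blow-up is excluded.

## NOTES

[1] Cubic attraction toward a target is used by Branicky (1995) and by Graça, Campagnolo and Buescu (2008). Bournez and Pouly (2020) also store an infinite sequence in real initial data, and their system also blows up for some values of those data. Searching for integer zeros along a dense elementary curve goes back to Richardson (1968).

[2] Lowering the degree by treating monomials as variables is classical; see Kerner (1981). The term $\frac12|\dot x-F(x)|^2$ in part (b) is the Lagrangian of Mañé (1992). Each of these devices introduces unwanted solutions, which the variables $w$ and $\zeta$ remove.
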